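# Composite Learning of Analytic Uncertainties From One Short Dithered Interval With Application to Inverted Pendulums

Claude

*Autonomous unpublished manuscript*

**Abstract**—Composite learning replaces persistent excitation (PE) by interval excitation (IE). However, IE is assumed rather than guaranteed, its level can be far below that of PE, and it cannot hold for infinitely many parameters. This paper shows that one explicit dither, of arbitrarily small amplitude and duration, overcomes these limitations for analytic regressors. The plant may be any smooth control-affine system that satisfies a uniform Lie rank condition on a box containing its state. The feedback may be any signal with given amplitude and Lipschitz bounds. It is proven that the short trajectory determines every bounded holomorphic function on the whole box with Hölder stability. Without disturbances, the IE level is therefore at least a constant times a fixed power of the best PE level in the box. Neither constant depends on the normalized regressor or its dimension. For matched uncertainties, composite learning then recovers the uncertainty uniformly on the box, even with infinitely many parameters. For $N$ monomials in $n$ states, $O(\log N)$ tones give the level $\exp(-CN^{1/n})$, which is optimal up to $C$. Fixed steps and sinusoids give only $O(\exp(-cN))$ in the analytic composite learning loop.

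## I. Introduction

Parameter convergence in model reference adaptive control classically rests on persistent excitation (PE) [2]. For linear plants, PE can be arranged in advance through the spectrum of the reference [3]. Concurrent learning [4] and the *composite learning* of Pan, Pan and Yu [1] reuse recorded data, and they need only interval excitation (IE). The convergence rate guaranteed in [1] is limited by the smallest eigenvalue $\sigma$ of a Gram matrix recorded on one window.

This does not yet show that one window can take the place of PE. Firstly, IE is a property of the unknown closed-loop trajectory, so $\sigma$ is known only after the experiment. Secondly, a positive $\sigma$ may be far smaller than what a long exploration would give. Thirdly, a nonlinearity of unknown form has infinitely many parameters, and then $\sigma=0$. Later designs accordingly learn on the excited subspace [5] or near the visited trajectory [6]. Universal input theorems [7], [8] give distinguishability and nonsingularity, but no level. Finite-sample bounds for analytic features [9] concern a fixed finite regressor. The difficulty is geometric: the data lie on a short curve, whereas the model must be accurate on an $n$-dimensional region.

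This paper shows that a short curve is enough when the functions to be learned are analytic. A fixed Weierstrass dither is added to a Lipschitz feedback signal. For every plant satisfying a uniform Lie rank condition, time along the resulting trajectory obeys the same type of small-value inequality as volume in the state space (Theorem 1). This has three consequences:

- an a priori IE level that is polynomially comparable with the best PE level (Theorem 2);
- Hölder-stable recovery of an analytic control-affine model from one noisy window (Theorem 3);
- composite learning of matched uncertainties with infinitely many parameters (Theorem 4).

Theorem 5 shows that the dependence on the window length has the right order. For $n\ge2$, it also shows that the rank condition and a growing bandwidth cannot be dropped. The exponents produced by the proofs are large, and no claim is made about their practical size.

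Throughout, $\|\cdot\|$ is the Euclidean, $\ell^2$ or induced norm, and $|S|$ is the Lebesgue measure of $S\subset\mathbb R$. The symbol $B(\mathbf z,\rho)$ denotes a closed complex ball, $\mathcal Z(H)$ is the complex zero set of a polynomial $H$, and $\|F\|_{\mathcal X}:=\max_{\mathcal X}|F|$. The letters $C$ and $c$ denote large and small positive constants that may change from line to line.

## II. Problem Formulation

Consider the plant of [1] with an added disturbance:
$$\dot{\mathbf x}=\Lambda\mathbf x+\mathbf b\big(f(\mathbf x)+u+d\big),\qquad f=W^{*T}\Phi. \tag{1}$$
Here $\mathbf x\in\mathbb R^n$, $\mathbf b=[0,\dots,0,1]^T$, the pair $(\Lambda,\mathbf b)$ is controllable, $\|W^*\|\le c_w$, and $|d|\le\bar d\le1$. The reference model is
$$\dot{\mathbf x}_r=A_r\mathbf x_r+b_r\mathbf b\,r \tag{2}$$
with $A_r$ Hurwitz and $b_r\ne0$.

The excitation results hold for the wider class
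$$\dot{\mathbf x}=\mathbf g_0(\mathbf x)+\sum_{i=1}^m\mathbf g_i(\mathbf x)u_i+\mathbf d(t), \tag{3}$$
where $\mathbf d$ is measurable and $\|\mathbf d\|\le\bar d\le1$. Solutions are considered on a window $[0,\tau]$ with $0<\tau\le1$. They are assumed to stay in a closed box $\mathcal X\subset\mathbb R^n$ with nonempty interior.

**Assumption 1**: There are an integer $s\ge1$ and a constant $L\ge1$ with the following properties. The fields $\mathbf g_0,\dots,\mathbf g_m$ are $\mathcal C^{s+1}$ near $\mathcal X$, and their derivatives of orders $0,\dots,s+1$ are bounded by $L$ on $\mathcal X$. For every $\mathbf x\in\mathcal X$ and every unit vector $\boldsymbol\xi$, some Lie bracket $\mathbf g$ of these fields, of length at most $s$, satisfies $|\boldsymbol\xi^T\mathbf g(\mathbf x)|\ge1/L$. The fields themselves count as brackets of length one.

Let $\Omega\subset\mathbb C^n$ be a product of open elliptic discs whose foci are the endpoints of the sides of $\mathcal X$. Every complex neighborhood of $\mathcal X$ contains such a set. Let $\mathcal A$ be the set of holomorphic functions on $\Omega$ bounded by $1$.

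**Definition 1**: A regressor $\Phi$ with $N\le\infty$ components is *admissible* if it is real on $\mathcal X$, holomorphic on $\Omega$, and satisfies $\|\Phi\|\le1$ on $\Omega$.

Polynomial, trigonometric, Gaussian and tanh features are admissible after scaling, for a suitable $\Omega$. Smoothness alone would not suffice for $n\ge2$, because a smooth bump function can vanish on the whole trajectory.

**Definition 2**: For $N<\infty$, the *IE level* $\sigma$ and the *excitation ceiling* $\sigma_*$ are
$$\sigma:=\lambda_{\min}\Big(\int_0^\tau\Phi(\mathbf x)\Phi^T(\mathbf x)\,dt\Big),\qquad \sigma_*:=\min_{\|\mathbf v\|=1}\|\mathbf v^T\Phi\|_{\mathcal X}^2, \tag{4}$$
where $\mathbf v$ is real.

The Gram matrix of any path in $\mathcal X$ of duration $T$ has smallest eigenvalue at most $T\sigma_*$. Thus $\sigma_*$ bounds every PE level per unit time. It is positive exactly when the components of $\Phi$ are linearly independent.

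The objective is to find one probing signal that bounds $\sigma$ from below by a power of $\sigma_*$, uniformly in the plant, the feedback, $\Phi$ and $N$.

## III. Excitation and Composite Learning Strategy

### A. Review of Previous Results

Let $\mathbf e:=\mathbf x-\mathbf x_r$ and $\tilde W:=W^*-\hat W$. The control law of [1] is
$$u=-\mathbf k_e^T\mathbf e+\mathbf k_r^T\mathbf x_r+b_rr-\hat W^T\Phi(\mathbf x), \tag{5}$$
where $\mathbf b\mathbf k_r^T=A_r-\Lambda$ and $A:=\Lambda-\mathbf b\mathbf k_e^T$ is Hurwitz. It gives $\dot{\mathbf e}=A\mathbf e+\mathbf b(\tilde W^T\Phi+d)$. Let $A^TP+PA=-Q$ with $P,Q>0$, let $\gamma,k_w>0$, and put
$$V:=\frac{\mathbf e^TP\mathbf e}2+\frac{\|\tilde W\|^2}{2\gamma},\qquad k_s:=\min\Big\{\frac{\lambda_{\min}(Q)}{\lambda_{\max}(P)},\,2\gamma k_w\sigma\Big\}. \tag{6}$$
For $d=0$ and an exact prediction error, [1] obtains $\dot V\le-k_sV$ after an exciting window.

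In complex analysis, a compact set controls bounded holomorphic functions with a Hölder exponent when it is not pluripolar. Smooth curves of this kind exist [10], while analytic curves in $\mathbb C^2$ and graphs of quasianalytic functions are pluripolar [11]. Small-value inequalities for volume are given in [12], and a related passage from polynomial inequalities to potential theory is made in [13]. Here the curve cannot be chosen. It is produced by an unknown feedback loop, possibly with a single input.

Three classical results will be used.

- *Ohsawa–Takegoshi theorem* [14], in the one-point form of [15]. On a bounded convex domain $\Omega$ there is a constant $C_\Omega$ with the following property. If $\varphi$ is plurisubharmonic and $\varphi(\mathbf z_0)>-\infty$, then some holomorphic $G$ satisfies $|G(\mathbf z_0)|^2=e^{\varphi(\mathbf z_0)}$ and $\int_\Omega|G|^2e^{-\varphi}\le C_\Omega$.
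- *Schottky's theorem*. A holomorphic function on the unit disc that omits $0$ and $1$ is bounded on $|z|\le1/2$ in terms of a bound on its modulus at $0$.
- *Bernstein's estimates*. On any fixed bounded subset of $\mathbb C^n$, a polynomial $H$ of degree at most $D$ satisfies $|H|\le C^D\|H\|_{\mathcal X}$. The Chebyshev series of a function holomorphic on $\Omega$, truncated at total degree $D$, has error at most $Ce^{-cD}$ on each compact subset of $\Omega$. This bound is uniform over locally bounded families.

### B. Dither Design

Let $\boldsymbol\iota_k$ be the coordinate vector of $\mathbb R^m$ whose index is congruent to $k$ modulo $m$. The dither is
$$\boldsymbol\zeta(t):=\sum_{k=1}^\infty2^{-k/2}\cos(2^kt)\,\boldsymbol\iota_k. \tag{7}$$
It is bounded. Summing $2^{-k/2}\min\{2,2^k|t-t'|\}$ over $k$ shows that it is $1/2$-Hölder on $\mathbb R$.

**Assumption 2**: The input of (3) has the form
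$$\mathbf u(t)=\mathbf u_0(t)+K(t)\boldsymbol\zeta(t), \tag{8}$$
where $\mathbf u_0$ and $K$ are $L$-Lipschitz on $[0,\tau]$, and $\|\mathbf u_0\|,\|K\|,\|K^{-1}\|\le L$.

The signals $\mathbf u_0$ and $K$ may come from any feedback or adaptive law, and they may depend on the dither. A small dither amplitude only increases $L$. In this subsection, all constants depend only on $n,m,s,L,\mathcal X$ and $\Omega$. The main result is as follows.

**Theorem 1**: There is a constant $p\ge1$ such that every solution of (3) in $\mathcal X$ under Assumptions 1 and 2 has the following property. Let $F\in\mathcal A$ be nonzero, let $M:=1+\log(1/\|F\|_{\mathcal X})$, and let $0<\eta\le1/2$. If $\bar d\le(\eta/M)^p$, and in particular if $\bar d=0$, then
$$\big|\{t\in[0,\tau]:|F(\mathbf x(t))|<\eta^{pM}\}\big|\le\eta. \tag{9}$$

The proof uses three lemmas. The first quantifies the roughness of the dither, which goes back to Hardy [16], by the usual Fourier localization argument.

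**Lemma 1**: Let $y(t)=a_*+a_0t+\mathbf a^T\int_0^t\boldsymbol\zeta$ have real coefficients, with $\bar a:=|a_0|+\|\mathbf a\|>0$. For every interval $I$ of length $h\le1$ and every $\epsilon>0$,
$$\max_I|y|\ge c\bar ah^{3/2},\qquad \big|\{t\in I:|y(t)|\le\epsilon\bar ah^{3/2}\}\big|\le C\epsilon^ch. \tag{10}$$

*Proof:* Normalize $\bar a=1$ and put $\bar y:=\max_I|y|$. The mean value theorem and the Hölder bound give
$$\max_I|\dot y|\le2\bar y/h+Ch^{1/2}. \tag{11}$$

If $|a_0|\ge2\|\mathbf a\|\sup\|\boldsymbol\zeta\|$, then $|\dot y|\ge c$, and the first claim follows. Otherwise, $|a_i|\ge c$ for some $i\ge1$. One may assume $\bar y\le h^{3/2}$. Let $t_0$ be the midpoint of $I$. By (11) and the Hölder bound, $|y(t)|\le C|t-t_0|^{3/2}$ for all $t\notin I$.

Fix a Schwartz function $\psi$ whose Fourier transform is supported in $(1/2,2)$ and equals $1$ at $1$. Let $\omega=2^k$ with $k\equiv i\pmod m$. Integrating $y(t_0+\xi/\omega)$ against $\psi(\xi)$ removes the affine part and every tone except the $k$th. Hence
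$$\tfrac12|a_i|\,\omega^{-3/2}\le C\bar y+C\omega^{-3/2}\int_{|\xi|\ge\omega h/2}|\xi|^{3/2}|\psi(\xi)|\,d\xi .$$
Choose $k$ with $C_1\le\omega h<2^mC_1$, where $C_1\ge2$ is so large that the last term is at most half the left side. Then $\bar y\ge ch^{3/2}$.

The first claim and (11) give $\max|\dot y|\le C\max|y|/h'$ on every interval of length $h'\le1$. So there is a fixed integer $l\ge2$ such that $|y|\ge ch'^{3/2}$ on one of the $l$ equal parts of any such interval. Remove that part of $I$, and repeat on each remaining part. After $j$ rounds, the remaining set has measure $(1-1/l)^jh$, and $|y|\ge cl^{-3j/2}h^{3/2}$ on the removed set. Taking the largest $j\ge0$ with $cl^{-3j/2}>\epsilon$ proves the second claim. If there is no such $j$, the claim is trivial. $\square$

Lemma 1 is applied by freezing coefficients. Let $\chi_0,\dots,\chi_m$ be real functions that are bounded by $C$ and $C$-Lipschitz on an interval $I\subset[0,\tau]$ of length $h$. For $t_0,t\in I$, (8) gives
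$$\int_{t_0}^t\Big(\chi_0+\sum_{i=1}^m\chi_iu_i\Big)=y(t)+O(h^2),\qquad \bar a\ge c\max_{0\le i\le m}|\chi_i(t_0)|. \tag{12}$$
Here $y$ has the form in Lemma 1. With $\boldsymbol\chi=[\chi_1,\dots,\chi_m]^T$, its coefficients are $\mathbf a=K^T\boldsymbol\chi$ and $a_0=\chi_0+\mathbf u_0^T\boldsymbol\chi$, evaluated at $t_0$.

The second lemma bounds the time spent near a smooth hypersurface. Its induction over brackets follows the pattern of Norris's lemma, whose pathwise form is in [17]. Put $\nu:=2\cdot8^s$.

**Lemma 2**: Let $0<\rho\le1$ and $\bar d\le\rho^\nu$, and let $I\subset[0,\tau]$ be an interval with $|I|\ge\rho$. Let $\phi$ be real and $\mathcal C^{s+1}$ near $\mathbf x(I)$. Suppose that on $\mathbf x(I)$ its partial derivatives of orders $1,\dots,s+1$ are bounded by $1$, and $\|\nabla\phi\|\ge\rho$. Then
$$\big|\{t\in I:|\phi(\mathbf x(t))|\le\rho^\nu\}\big|\le C\rho^c|I|.$$

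*Proof:* One may assume that $\rho$ is small. Let $\mathcal L_i$ be the derivative along $\mathbf g_i$, and call a composition of $j$ such operators a word of length $j$. Put $\delta_j:=\rho^{2\cdot8^{s-j}}$ for $0\le j\le s$. Thus $\delta_0=\rho^\nu$, $\delta_{j-1}=\delta_j^8$ and $\delta_s=\rho^2$.

A bracket of length $j$ is a signed sum of $2^{j-1}$ words of length $j$. By Assumption 1, at each point of $\mathbf x(I)$ some word of length $j\in[1,s]$, applied to $\phi$, has modulus at least $c\rho>\delta_j$.

Consider a time at which $|\phi|\le\delta_0$. Take the smallest $j\ge1$ for which a word of length $j$ applied to $\phi$ exceeds $\delta_j$ in modulus. Write this function as $\mathcal L_i\chi$ and put $\delta:=\delta_j$. By minimality, the time belongs to
$$S:=\{t\in I:|\chi(\mathbf x(t))|\le\delta^8,\ |\mathcal L_i\chi(\mathbf x(t))|>\delta\}.$$
There are at most $C$ such sets, so it suffices to bound one of them.

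Partition $I$ into intervals of length $h\in[\delta^4,2\delta^4]$, and consider one that contains a point $t_0\in S$. The functions $\mathcal L_0\chi,\dots,\mathcal L_m\chi$ are uniformly bounded and Lipschitz along the trajectory, and $\bar d\le\delta^8$. The chain rule and (12) therefore give $\chi(\mathbf x(t))=y(t)+O(\delta^8)$ with $\bar a\ge c\delta$. At the points of $S$ in this interval,
$$|y|\le C\delta^8\le C\delta\,\bar ah^{3/2}.$$
By Lemma 1, these points occupy a fraction at most $C\delta^c\le C\rho^c$ of the interval. Summing over the partition proves the claim. $\square$

The third lemma treats algebraic hypersurfaces, which may be singular, with only a polynomial loss in the degree. Its use of projection and omitted values is in the spirit of [18].

**Lemma 3**: Let $H$ be a nonzero complex polynomial of degree at most $D$, where $D\ge1$. If $\delta>0$ and $\bar d\le\delta$, then
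$$\big|\{t\in[0,\tau]:\operatorname{dist}(\mathbf x(t),\mathcal Z(H))\le\delta\}\big|\le CD^C\delta^c.$$

*Proof:* Use induction on the number $k\le n$ of variables on which $H$ depends after a real orthogonal change of coordinates. A nonzero constant has no zeros, which settles $k=0$.

Let $H$ be nonconstant in $k$ variables $(\mathbf z',z_k)$. Remove its repeated factors. Its top homogeneous part is nonzero at some real unit vector. After a real rotation and a scaling, $H$ is therefore monic in $z_k$, with degree in $z_k$ equal to its total degree. Its discriminant $\Delta(\mathbf z')$ is nonzero and has degree at most $D^2$.

Choose $c_1\in[0,1]$ and $c_2\in[2,3]$ such that neither $H(\cdot,c_1)$ nor $H(\cdot,c_2)$ vanishes identically. Then
$$H_1(\mathbf z'):=\Delta(\mathbf z')H(\mathbf z',c_1)H(\mathbf z',c_2)$$
is a nonzero polynomial in $k-1$ variables, of degree at most $3D^2$. Write $(\mathbf x',x_k)$ for the corresponding coordinates of the trajectory.

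Define $\rho$ by $\delta=\rho^{(s+2)\nu}$. One may assume that $\rho$ is small and $\tau\ge\rho$, since the bound is otherwise trivial. Partition $[0,\tau]$ into intervals $I$ with lengths in $[\rho^2,2\rho^2]$. Each $\mathbf x(I)$ has diameter at most $\rho/8$. Discard the intervals on which $\mathbf x'$ comes within $\rho$ of $\mathcal Z(H_1)$. By the induction hypothesis at distance $2\rho$, their total length is at most $CD^C\rho^c$.

Fix a remaining interval $I$, and let $\mathbf x_0'$ be a value of $\mathbf x'$ on it. The polynomial $H_1$ has no zero on $B(\mathbf x_0',\rho)$. On this ball, the roots of $H(\mathbf z',\cdot)$ are therefore at most $D$ holomorphic functions, each omitting $c_1$ and $c_2$. For $k=1$, they are simply constants.

Suppose $\operatorname{dist}(\mathbf x(t),\mathcal Z(H))\le\delta$ for some $t\in I$. Then some root $\psi$ satisfies $|\psi(\mathbf z')-x_k(t)|\le\delta$ at a point $\mathbf z'$ within $\delta$ of $\mathbf x'(t)$. In particular, $|\psi|\le C$ at a point of $B(\mathbf x_0',\rho/4)$. Apply Schottky's theorem to $(\psi-c_1)/(c_2-c_1)$ on complex lines, first to reach $\mathbf x_0'$ and then starting from $\mathbf x_0'$. This gives $|\psi|\le C$ on $B(\mathbf x_0',\rho/2)$. By Cauchy's estimates, the derivatives of $\psi$ of order $j\le s+1$ are at most $C\rho^{-j}$ on $B(\mathbf x_0',\rho/4)$.

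For a small fixed $c_0>0$, the function
$$\phi:=c_0\rho^{s+1}\big(x_k-\operatorname{Re}\psi(\mathbf x')\big)$$
thus satisfies the hypotheses of Lemma 2 on $I$, with $\rho^{s+2}$ in place of $\rho$. It also satisfies $|\phi(\mathbf x(t))|\le\delta$ at the time considered. Each root therefore accounts for a set of times of measure at most $C\rho^c|I|$. Summing over the roots and the intervals completes the induction. $\square$

*Proof of Theorem 1:* Applying Lemma 3 once, to a polynomial approximation of $F$, would lose too much. Instead, $F$ is reduced to a function of unit size by repeated approximate square roots. Their construction follows Demailly's use of the extension theorem [15].

Firstly, construct the square roots. Let $C_0$ be the larger of $C_\Omega$ and the volume of $\Omega$. Let $\mathcal B\supset\mathcal A$ be the set of holomorphic functions $E$ with $\int_\Omega|E|\le C_0$. By the mean value inequality, $\mathcal B$ is locally bounded. Fix $\rho_0\in(0,1)$ such that $B(\mathbf x,\rho_0)\subset\Omega$ for all $\mathbf x\in\mathcal X$.

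Let $E\in\mathcal B$ with $E(\mathbf z_0)\ne0$. The Ohsawa–Takegoshi theorem with $\varphi=\log|E|$ gives a holomorphic $G$ such that
$$|G(\mathbf z_0)|^2=|E(\mathbf z_0)|,\qquad\int_\Omega|G|^2/|E|\le C_0.$$
Call $G$ an approximate square root of $E$ at $\mathbf z_0$. The Cauchy–Schwarz inequality gives $G\in\mathcal B$, and the mean value inequality gives
$$|G(\mathbf x)|^2\le C\rho^{-2n}\max_{B(\mathbf x,\rho)}|E|,\qquad\mathbf x\in\mathcal X,\ \rho\le\rho_0. \tag{13}$$

Moreover, every $E\in\mathcal B$ with $\|E\|_{\mathcal X}\ge1/3$ satisfies
$$\max_{B(\mathbf x,\rho)}|E|\ge c\rho^C,\qquad\mathbf x\in\mathcal X,\ \rho\le\rho_0/2. \tag{14}$$
For $\rho=\rho_0/2$, this follows from Montel's theorem and the identity theorem. For smaller $\rho$, use the upper bound at radius $\rho_0$ and the convexity of $\log\max_{B(\mathbf x,\rho)}|E|$ in $\log\rho$.

Secondly, select the good times. Choose $\mathbf z_0\in\mathcal X$ with $|F(\mathbf z_0)|=\|F\|_{\mathcal X}$, and choose $k\ge0$ with $M\le2^k<2M$. Put $F_k:=F$. For $j=k,\dots,1$, let $F_{j-1}$ be an approximate square root of $F_j$ at $\mathbf z_0$. Then $|F_0(\mathbf z_0)|=\|F\|_{\mathcal X}^{1/2^k}\ge1/3$.

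Fix $\alpha\ge1$ such that the bound of Lemma 3 is at most $C/D$ when $\delta=D^{-\alpha}$. Put
$$D_0:=\lceil C_1/\eta\rceil,\qquad D_j:=2^jD_0,\qquad\rho_j:=D_j^{-\alpha-1},$$
where $C_1$ is a large constant. For $0\le j\le k$, choose a nonzero polynomial $H_j$ of degree at most $D_j$ such that $|F_j-H_j|\le Ce^{-cD_j}$ on the complex $\rho_0$-neighborhood of $\mathcal X$.

Call $t$ good if $\operatorname{dist}(\mathbf x(t),\mathcal Z(H_j))>D_j^{-\alpha}$ for all $j\le k$. Since $D_k\le2MD_0$ and $\eta\le1/2$, the hypothesis on $\bar d$ implies $\bar d\le D_k^{-\alpha}$ once $p$ is large in terms of $C_1$ and $\alpha$. By Lemma 3, the times that are not good have measure at most $\sum_jC/D_j\le\eta$, provided $C_1$ is large.

Finally, estimate $F$ at a good time $t$. Put
$$v_j:=|F_j(\mathbf x(t))|,\qquad\mu_j:=\max_{B(\mathbf x(t),\rho_j)}|F_j|.$$
Factoring $H_j$ on each complex line through $\mathbf x(t)$ shows that $|H_j|\le(1+1/D_j)^{D_j}|H_j(\mathbf x(t))|$ on $B(\mathbf x(t),\rho_j)$. Hence
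$$\mu_j\le3v_j+Ce^{-cD_j}. \tag{15}$$
Put $v_{-1}:=1$. By (13) and (14), there is a constant $\beta$, independent of $C_1$, such that
$$\mu_j\ge6D_j^{-\beta}v_{j-1}^2,\qquad0\le j\le k. \tag{16}$$

Define $\ell_{-1}:=0$ and $\ell_j:=2\ell_{j-1}+\beta\log D_j$. Then
$$\ell_j=\beta2^j\sum_{i=0}^j2^{-i}\log(2^iD_0)\le4\beta2^j\log D_0.$$
For large $C_1$, the last term in (15) is therefore at most $3e^{-\ell_j}$ for every $j$. If $v_{j-1}\ge e^{-\ell_{j-1}}$, then (16) gives $\mu_j\ge6e^{-\ell_j}$, and (15) gives $v_j\ge e^{-\ell_j}$. By induction,
$$|F(\mathbf x(t))|=v_k\ge D_0^{-8\beta M}\ge\eta^{pM}$$
for a sufficiently large $p$. $\square$

### C. Excitation Level and Model Recovery

Put $q:=3p\log(2/\tau)$.

**Theorem 2**: Under Assumptions 1 and 2, every solution of (3) in $\mathcal X$ and every $F\in\mathcal A$ satisfy
$$\|F\|_{\mathcal X}\le3\max\Big\{\Big(\int_0^\tau|F(\mathbf x)|^2dt\Big)^{1/q},\ \exp\big(-\tfrac\tau2\,\bar d^{\,-1/p}\big)\Big\}, \tag{17}$$
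where the second entry is zero if $\bar d=0$.

Suppose further that $\bar d=0$ and that $\Phi$ is admissible, with $N<\infty$ and $\sigma_*>0$. Put $M_*:=1+\frac12\log(1/\sigma_*)$. Then the following statements hold.

(a) The IE level satisfies
$$(\sigma_*/9)^{q/2}\le\sigma\le\tau\sigma_*. \tag{18}$$

(b) The bounds (18) remain true if only the first $J$ tones of (7) are applied, provided $J\ge C\log(2M_*/\tau)$.

(c) If $\Phi$ is entire and the full dither is applied, then $\sigma\ge c\,\sigma_*^{1+\epsilon}$ for every $\epsilon>0$. Here $c$ also depends on $\epsilon$, on $\tau$, and on a bound for $\|\Phi\|$ on a complex ball whose radius does not depend on $\Phi$.

*Proof:* Take $\eta=\tau/2$, and note that $\|F\|_{\mathcal X}=e^{1-M}$. If $\bar d>(\eta/M)^p$, then $M>\eta\bar d^{\,-1/p}$, which gives (17). Otherwise, Theorem 1 gives
$$\int_0^\tau|F(\mathbf x)|^2dt\ge\eta^{1+2pM}\ge e^{-qM},$$
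and (17) follows again.

For a unit vector $\mathbf v$, the function $F=\mathbf v^T\Phi$ lies in $\mathcal A$ and has $M\le M_*$. Hence $\sigma\ge e^{-qM_*}$ whenever $\bar d\le(\tau/(2M_*))^p$. This proves the lower bound in (a), and the upper bound follows from (4). Omitting the tones beyond the $J$th amounts to a disturbance of size $C2^{-J/2}$ in (3), which proves (b).

For (c), apply (17) to $H/\sup_\Omega|H|$ and use Bernstein's estimate. This gives a constant $C_2\ge1$ such that
$$\|H\|_{\mathcal X}\le C_2^D\|H(\mathbf x)\|_{L^2(0,\tau)}$$
for all polynomials of degree at most $D$, where $D\ge1$.

Let $\mathcal X\subset B(0,R)$ and $\lambda\ge2$, and let $\bar\Phi$ bound $\|\Phi\|$ on $B(0,\lambda R)$. The Taylor polynomial of degree $D$ of $F=\mathbf v^T\Phi$ has error at most $2\bar\Phi\lambda^{-D}$ on $\mathcal X$. Put $\delta:=\|F(\mathbf x)\|_{L^2(0,\tau)}\in(0,1]$ and $D:=1+\lfloor\log_\lambda(1/\delta)\rfloor$. Then
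$$\|F\|_{\mathcal X}\le C_2^D\big(\delta+4\bar\Phi\lambda^{-D}\big)\le C_2(1+4\bar\Phi)\,\delta^{1-\log_\lambda C_2}.$$
Taking $\lambda$ large proves (c). $\square$

Part (c) applies uniformly to Gaussian networks of a fixed width, scaled by $cN^{-1/2}$, for any number and placement of centers.

The same window also determines unknown input fields and unmatched nonlinearities. No state derivative is needed, and the state may be measured with noise.

**Theorem 3**: Let Assumptions 1 and 2 hold. Suppose that the components of the fields $\mathbf g_i$ and of candidate fields $\hat{\mathbf g}_i$ are real on $\mathcal X$ and belong to $L\mathcal A$. Let $\delta>0$ and $\bar d\le\delta$, and let $\hat{\mathbf x}:[0,\tau]\to\mathcal X$ be a measurable record with $\|\hat{\mathbf x}-\mathbf x\|\le\delta$. If
$$\Big\|\hat{\mathbf x}(t)-\hat{\mathbf x}(0)-\int_0^t\Big(\hat{\mathbf g}_0(\hat{\mathbf x})+\sum_{i=1}^m\hat{\mathbf g}_i(\hat{\mathbf x})u_i\Big)\Big\|\le\delta\quad\text{for all }t\le\tau, \tag{19}$$
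then $\max_{\mathcal X}\|\mathbf g_i-\hat{\mathbf g}_i\|\le C\delta^{1/(2q)}$ for $0\le i\le m$. Here $C$ may also depend on $\tau$.

*Proof:* One may assume $\delta\le\tau^2$. Fix a coordinate, and let $F_i$ be that coordinate of $\mathbf g_i-\hat{\mathbf g}_i$. By Cauchy's estimates, all the fields are uniformly Lipschitz on $\mathcal X$. Comparing (19) with the integral of (3) gives
$$\Big|\int_0^t\Big(F_0(\mathbf x)+\sum_{i=1}^mF_i(\mathbf x)u_i\Big)\Big|\le C\delta .$$
Given $t_0$, apply (12) and the first bound in (10) on an interval of length $h=\delta^{1/2}$ containing $t_0$. This yields $\max_i|F_i(\mathbf x(t_0))|\le C\delta h^{-3/2}=C\delta^{1/4}$. Now apply (17) to $F_i/(2L)$, noting that its second entry is at most $C\delta$. $\square$

The true plant satisfies (19) when the noise and the disturbance are at most $c\delta$, so the set of candidates is then nonempty.

### D. Composite Learning Control Design

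Return to (1), (2) and (5), with an admissible $\Phi$ and $N\le\infty$. Let $r_0$ be bounded and piecewise continuous on $[0,\infty)$, and Lipschitz on $[0,\tau]$. Fix any $\varepsilon>0$. Set $r=r_0+\varepsilon\zeta$ on $[0,\tau]$, where $\zeta$ is (7) with $m=1$, and set $r=r_0$ afterwards.

Record the first window:
$$\Theta(t):=\int_0^{\min\{t,\tau\}}\Phi\Phi^T,\qquad Y(t):=\int_0^{\min\{t,\tau\}}\Phi\,\big(\dot x_n-\mathbf b^T\Lambda\mathbf x-u\big). \tag{20}$$
The derivative in (20) can be eliminated by a standard identity. If $\partial_n\Psi=\Phi$, then $\Phi\dot x_n=\frac d{dt}\Psi(\mathbf x)-\sum_{i<n}(\Lambda\mathbf x)_i\,\partial_i\Psi$.

The learning law is
$$\dot{\hat W}=\gamma\big(\mathbf e^TP\mathbf b\,\Phi(\mathbf x)+k_w(Y-\Theta\hat W)-\varsigma\hat W\big),\qquad\varsigma:=\max\{0,\|\hat W\|-c_w\}, \tag{21}$$
with $\|\hat W(0)\|\le c_w$. This is the law of [1] with the first window retained and with a switching leakage [2] in place of projection. The closed loop is locally Lipschitz in its state, also when $N=\infty$.

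Since $Y-\Theta\hat W=\Theta\tilde W+\int_0^{\min\{t,\tau\}}\Phi d$ and $\varsigma\tilde W^T\hat W\le-\varsigma^3$, Young's inequality gives
$$\dot V\le-\tfrac14\lambda_{\min}(Q)\|\mathbf e\|^2-\tfrac12k_w\tilde W^T\Theta\tilde W-\varsigma^3+C\bar d^{\,2}. \tag{22}$$
Because $\|\tilde W\|\le2c_w+\varsigma$, the right side is negative when $V$ is large. For $d=0$, one simply has $V\le V(0)$. Thus, for initial states in a given bounded set, $\mathbf x$ stays in a ball that does not depend on $\Phi$ or $N$. The box $\mathcal X$ is taken to contain this ball in its interior, so the solution exists for all time.

**Theorem 4**: Consider (1) under (5), (20) and (21), with the reference and the box just described. There are constants $C$ and $q$, independent of the admissible $\Phi$, of $N\le\infty$, of $W^*$ with $\|W^*\|\le c_w$, and of $d$, such that for all $T>0$,
$$\frac1T\int_\tau^{\tau+T}\Big(\|\mathbf e(t)\|^2+\|f-\hat W^T(t)\Phi\|_{\mathcal X}^q\Big)dt\le C\Big(\frac1T+\bar d^{\,2}\Big). \tag{23}$$
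If $d=0$, then $\mathbf e(t)\to0$ and $\hat W^T(t)\Phi\to f$ uniformly on $\mathcal X$. If moreover $N<\infty$ and $\sigma_*>0$, then $\dot V\le-k_sV$ for $t\ge\tau$, where the level $\sigma$ in (6) satisfies the a priori bound (18).

*Proof:* The closed loop has the form (3), (8) with $\mathbf g_0=\Lambda\mathbf x$, $\mathbf g_1=\mathbf b$, $\mathbf d=\mathbf bd$, $K=\varepsilon b_r$ and
$$u_0=\tilde W^T\Phi(\mathbf x)-\mathbf k_e^T\mathbf e+\mathbf k_r^T\mathbf x_r+b_rr_0.$$
Controllability gives Assumption 1 with $s=n$. The bound on $V$ and the bound $\|\Phi\|\le1$ give uniform bounds on $\tilde W$, $\dot{\hat W}$, $\dot{\mathbf x}$ and $\dot{\mathbf x}_r$. Cauchy's estimates bound the derivative of $\Phi$ on $\mathcal X$. Hence Assumption 2 holds with $L$ independent of $\Phi$, $N$, $W^*$ and $d$.

Inequality (17) holds for all $F\in\mathcal A$ at once. For each $t\ge\tau$, it can therefore be applied to $\tilde W^T(t)\Phi/C$, which gives
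$$\|\tilde W^T(t)\Phi\|_{\mathcal X}^q\le C\big(\tilde W^T(t)\Theta(\tau)\tilde W(t)+\bar d^{\,2}\big).$$
Substituting this into (22) and integrating proves (23).

If $d=0$, the integrand in (23) is integrable on $[\tau,\infty)$ and uniformly continuous, so it tends to zero. In this case one also has $\dot V\le-\mathbf e^TQ\mathbf e/2-k_w\tilde W^T\Theta\tilde W$. Together with Theorem 2(a), this proves the last claim. $\square$

### E. Sharpness

Let $\Phi^{(D)}$ consist of all monomials of degree at most $D$, multiplied by $\kappa^D$. Here $\kappa\in(0,1)$ is fixed so that $\Phi^{(D)}$ is admissible for every $D\ge1$. Its dimension $N$ is of order $D^n$. Bernstein's and Cauchy's estimates give $\sigma_*\ge e^{-CD}$. By Theorem 2(b), $O(\log(2N/\tau))$ tones therefore yield
$$\sigma\ge\exp\big(-CN^{1/n}\log(2/\tau)\big). \tag{24}$$
The upper bounds below are elementary, and most of them follow by counting linear conditions.

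**Theorem 5**: Let $\Phi$ be admissible with $N<\infty$. The following bounds hold with constants independent of $\Phi$ and $N$.

(a) One has $\sigma_*\le C\exp(-cN^{1/n})$. For $\Phi^{(D)}$, every path of speed at most $\bar v$ has $\sigma\le(\bar v\tau)^{2D}$.

(b) Consider the loop of Section III-D with $d=0$ and without leakage. Suppose that on each of $l$ intervals partitioning $[0,\tau]$, the reference $r$ is a sum of constants and sinusoids with frequencies at most $\omega$ and a fixed bound on the sum of amplitudes. Then $\sigma\le4\exp(-cN/(l+\omega))$.

(c) Let $n\ge2$ and $\mathbf d=0$ in (3). Suppose that the fields are analytic and that their brackets of all lengths fail to span $\mathbb R^n$ at an interior initial state. Then, for inputs with a given bound and all sufficiently small $\tau$, one has $\sigma\le C\exp(-cN^{1/(n-1)})$.

*Proof:* For (a), choose a unit vector $\mathbf v$ that annihilates the Chebyshev coefficients of $\mathbf v^T\Phi$ up to degree $cN^{1/n}$, which is possible for large $N$. Bernstein's estimate gives the first bound. For the second, take $\mathbf v$ proportional to the coefficient vector of $(x_1-x_1(0))^D$, whose norm is at least one.

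For (b), the state $(\mathbf e,\mathbf x_r,\tilde W,\Theta)$ obeys an equation whose right side is holomorphic and bounded, uniformly in $N$, on a fixed complex neighborhood of the trajectory. Each piece of $r$ extends boundedly to complex discs of radius $\rho=c/(1+\omega)$ with real centers. For small $c$, the solution on that piece extends to such discs, with $\mathbf x$ remaining in $\Omega$.

Divide the window into $l_1\le C(l+\omega)$ intervals of length at most $\rho/2$, each inside one piece. Put $k:=\lfloor(N-1)/l_1\rfloor\ge N/l_1-1$. Some unit vector $\mathbf v$ makes $\mathbf v^T\Phi(\mathbf x(t))$ vanish to order $k$ at the left endpoint of each interval, since this imposes fewer than $N$ linear conditions. The Schwarz lemma bounds this function by $2^{-k}$ on the window, so $\sigma\le4^{-k}$.

For (c), Nagano's theorem [19] gives an analytic submanifold through $\mathbf x(0)$, of dimension at most $n-1$, to which all the fields are tangent. Hence there is a holomorphic map $\psi$ from the unit polydisc of $\mathbb C^{n-1}$ into $\Omega$, real on real points, such that all short trajectories lie in $\psi([-1/2,1/2]^{n-1})$. Let $k$ be the largest integer with $k^{n-1}<N$. Some unit vector $\mathbf v$ makes $\mathbf v^T\Phi\circ\psi$ vanish to order $k$ at $0$. The Schwarz lemma again gives $\sigma\le4^{-k}$. $\square$

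By (a), the exponent in (24) has the optimal order in $N$ and, for small $\tau$, in $\tau$. By (b), for $n\ge2$ and fixed $\tau$ and $l$, attaining (24) requires a bandwidth of order at least $N^{1-1/n}$. The truncated dither uses a bandwidth polynomial in $N$.

## IV. Application to Inverted Pendulum

The pendulum model in [1] is
$$\dot x_1=x_2,\qquad\dot x_2=\sin x_1-|x_2|x_2+0.5e^{x_1x_2}+u.$$
Take $d=0$. The following conclusions come from the theorems above and involve no simulation.

Firstly, use the regressor $\Phi=[\sin x_1,|x_2|x_2,e^{x_1x_2}]^T$ of [1]. It is not analytic, but it is locally Lipschitz, so Assumptions 1 and 2 hold as in the proof of Theorem 4. At each state, it equals one of the two entire regressors
$$\Phi^\pm:=[\sin x_1,\pm x_2^2,e^{x_1x_2}]^T,$$
each of which has linearly independent components.

Apply Theorem 1 with $\eta=\tau/4$ to the two functions $\mathbf v^T\Phi^\pm/C$. Their values of $M$ are bounded uniformly over unit vectors $\mathbf v$. Both functions therefore have modulus at least $(\tau/4)^C$ on a common set of measure $\tau/2$, which gives $\sigma\ge c\tau^C$. With the dither, the IE hypothesis of [1] thus holds in advance, uniformly over bounded sets of parameters and initial states.

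Secondly, suppose that the drag term is known and compensated, while the remaining torque is an entire function of unknown form. Choose $R$ such that $\Omega$ lies in the polydisc of radius $R/2$, and take
$$\Phi=\tfrac34\big(x_1^ix_2^j/R^{i+j}\big)_{i,j\ge0}.$$
This regressor is admissible, and every real entire function equals $W^{*T}\Phi$ for some $W^*\in\ell^2$. Suppose that a bound $c_w\ge\|W^*\|$ is available. With $\mathbf e(0)=0$, $\hat W(0)=0$ and $\gamma\ge c_w^2$, one has $V\le1/2$, so the box can be fixed before $R$ and $c_w$.

The Gram operator is now compact, so the IE hypothesis of [1] fails. Nevertheless, Theorem 4 shows that the learned torque converges to $\sin x_1+0.5e^{x_1x_2}$ uniformly on $\mathcal X$. This includes states that the pendulum never visits.

Finally, compare references on a fixed window for a polynomial torque with regressor $\Phi^{(D)}$, in the loop without leakage. A piecewise constant reference, such as the pulse in [1], gives $\sigma\le4e^{-cN}$ by Theorem 5(b). Adding $O(\log N)$ tones of (7) to a constant reference gives $\sigma\ge e^{-C\sqrt N}$. Up to the constant in the exponent, no persistently exciting motion in $\mathcal X$ does better per unit time.

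## V. Conclusion

For normalized analytic regressors and plants satisfying a uniform Lie rank condition, one short dithered window provides an excitation level polynomially comparable with the best persistent excitation. In the absence of disturbances, this holds uniformly over Lipschitz-bounded feedback signals and over the number of parameters. The same window gives Hölder-stable recovery of analytic control-affine models. For matched uncertainties, it makes composite learning converge on the whole operating box even with infinitely many parameters.

Two questions remain open. One is the best exponent $p$ for specific plants. The other is the design of a stabilizing learning law for the general plant (3), for which only excitation and identification are established here.
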